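\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Act}{\mathbb{A}}

\title{A Pythagorean proof of the oracle inequality\\
for nonconvex square-root regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The NS$^3$R estimator of Xie and Yang combines the square-root loss with
nonconvex $\ell_{2,q}$ penalties on groups of coefficients and on their
differences. The known proof of its oracle inequality first confines the
estimator to a ball, then places the error in a cone, and then returns to
the squared loss to obtain a rate. We replace these three stages by one. The
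triangle inequality in the plane shows that the residual norm is at least the
value it would have for orthogonal noise, minus a fraction of the penalty.
This holds on the whole parameter space, and adding it to the basic inequality
gives both the cone condition and the rate. The proof is self-contained, keeps
the original tuning parameter and confidence level, and does not need a bound
on the signal. We also give a short proof of the companion convergence theorem
for the DS-IRLS-th algorithm, valid for all positive thresholds.
\end{abstract}

\section{Introduction}

Structured sparse learning seeks a vector $\beta^*\in\R^p$ with few active
groups of coordinates from the observations
\begin{equation}
 y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n).
\end{equation}
The design $X\in\R^{n\times p}$ is known, the noise level $\sigma>0$ is not,
and $p$ may be much larger than $n$.

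For the Lasso, error bounds follow from a single inequality whose left side is
the squared prediction error. Nonnegativity of that side puts the error in a
cone, and a compatibility condition on the cone turns the same inequality into
a rate; see, for example, \cite[Lemma~11.2]{GB}. The square-root Lasso of
Belloni, Chernozhukov and Wang \cite{BCW} and its group version by Bunea,
Lederer and She \cite{BLS} can be tuned without knowing $\sigma$. Their
analysis takes two passes: convexity of the loss gives the cone, and an
expansion of the squared loss gives the rate.

Penalties of degree $q<1$ bring a further difficulty. The noise term is linear
in the error, so no multiple of the penalty dominates it on all of $\R^p$.
Hu et al.\ \cite{Hu} treat the noiseless group problem. For noisy least
squares, Li et al.\ \cite{Li} add a preliminary step that confines the
estimator to a ball. Zhang and Zhang \cite{ZZ} work instead with a global
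condition on the noise, called null consistency.

Xie and Yang \cite{XY} recently introduced NS$^3$R, which has both a
square-root loss and a penalty of degree $q<1$. Their main statistical result
is an oracle inequality \cite[Theorem~1]{XY}. Its proof, the only one we know,
joins the preliminary step of \cite{Li} to the two passes of \cite{BLS}. The
radius of the ball depends on the tuning parameter, which must in turn dominate
a power of that radius, and a separate lemma resolves this circular
requirement. The present note makes two contributions.
\begin{itemize}
\item We prove the oracle inequality in one pass, as for the Lasso. The key is
to compare the residual norm $\|\varepsilon-Xh\|_2$ with the hypotenuse
$(\|\varepsilon\|_2^2+\|Xh\|_2^2)^{1/2}$. The residual falls short by an amount
that is both bounded and at most linear in $h$, and so is at most of degree
$q$. Controlling the noise by the penalty on the whole space is in the spirit
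of \cite{ZZ}. We have not seen this comparison used for the purpose.
\item We give an independent short proof of the convergence theorem
\cite[Theorem~2]{XY}. It uses the known observation that a reweighted method
becomes a smooth method once its support is fixed (see \cite{WZZ}), followed by
the argument of Absil, Mahony and Andrews \cite{AMA}.
\end{itemize}

Section~\ref{sec:method} describes the model and states the oracle inequality.
Section~\ref{sec:alg} treats the algorithm, and Section~\ref{sec:concl}
concludes. Appendix~\ref{app:lem} contains two elementary lemmas and
Appendix~\ref{app:proofs} the main proofs.

\section{Methodology}\label{sec:method}

\subsection{The \texorpdfstring{NS$^3$R}{NS3R} model}

The coordinates are partitioned into $J$ groups of sizes $T_1,\dots,T_J$. For
$h\in\R^p$, let $h_j\in\R^{T_j}$ be its $j$th block, and let $X_j$ be the
corresponding block of columns. The matrix $D_j$ maps $h_j$ to the vector of
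its successive differences, so $\|D_jh_j\|_2\le2\|h_j\|_2$. For $z\in\R^n$ put
$\|z\|_n=\|z\|_2/\sqrt n$.

Fix $0<q<1$, $\lambda_1>0$ and $\lambda_2\ge0$, and set
$\lambda=\lambda_1+\lambda_2$ and $\alpha=\lambda_1/\lambda$. For a set $I$ of
groups define
\[
 N(h)=\sum_{j=1}^JT_j^{q/2}\|h_j\|_2^q,\qquad
 P_I(h)=\frac1n\sum_{j\in I}T_j^{q/2}
 \bigl(\lambda_1\|h_j\|_2^q+\lambda_2\|D_jh_j\|_2^q\bigr),
\]
and write $P=P_{\{1,\dots,J\}}$. Each $P_I$ is even and subadditive, and
$P\ge\lambda_1N/n$. The NS$^3$R estimator of \cite{XY} is any
\begin{equation}\label{eq:est}
 \hat\beta\in\operatorname*{arg\,min}_{\beta\in\R^p}\
 \|y-X\beta\|_n+P(\beta).
\end{equation}

\subsection{Theoretical properties of \texorpdfstring{NS$^3$R}{NS3R}}

The design is deterministic, with columns of length $\sqrt n$. Let
$\GG=\{j:\beta_j^*\ne0\}$, $s=|\GG|$ and $s^*=\sum_{j\in\GG}T_j$. The extreme
group sizes are $T_{\min}$ and $T_{\max}$, and we assume $T_{\max}<n$ as in
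\cite{XY}. Put $\zeta=\max_j\|X_j\|_2^2/n$, where $\|X_j\|_2$ is the operator
norm.

\begin{definition}[$(2,q)$-GRCC, \cite{XY}]
The design satisfies the $(2,q)$-group restricted compatibility condition with
constants $\kappa>0$ and $\gamma>1$ if
\begin{equation}\label{eq:grcc}
 \sum_{j\in\GG}\sqrt{T_j}\,\|h_j\|_2\le\frac{\sqrt{s^*}}{\kappa}\|Xh\|_n
 \qquad\text{whenever}\qquad P_{\GG^c}(h)\le\gamma P_{\GG}(h).
\end{equation}
\end{definition}

In display (6) of \cite{XY} the norms defining the cone are printed with
exponent $2$ in place of $q$. This is a misprint: Proposition~1, Remark~1 and
the proof of Theorem~1 there all use the cone in \eqref{eq:grcc}.

Given $\delta_1,\delta_2\in(0,1)$ and $\rho>0$, set
\begin{gather*}
 t=\sqrt{\frac{4\log(1/\delta_1)}n}+\frac{4\log(1/\delta_1)}n,\qquad
 L=\log\frac{2J}{\delta_2},\qquad \bar\gamma=\frac{\gamma+1}{\gamma-1},\\
 v=\sqrt{\frac{2\zeta}{n-T_{\max}}}\Bigl(1+\sqrt{\frac{2L}{T_{\min}}}\Bigr),
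 \qquad R=\sqrt{T_{\max}}\,s^{1/q}\rho .
\end{gather*}
We use three hypotheses, the last with an arbitrary constant $c_0>0$:
\begin{align}
 s^{2/q}L&\ge\frac{\sigma^2(1+t)(n-T_{\max})T_{\min}}{T_{\max}\,\zeta\rho^2},
 \label{eq:noise}\\
 \lambda_1&\ge n\bar\gamma\,vR^{1-q},\label{eq:tune}\\
 (s^*)^{q/2}s^{1-q}&\le c_0\,n/\lambda.\label{eq:sparse}
\end{align}
All three are assumed in \cite[Theorem~1]{XY}. The first enters through
Lemma~A.4 of that paper, the second is its condition (14) written compactly,
and the third is its condition (11).

The next statement concerns the noise alone and does not involve the estimator.

\begin{pro}\label{pro:pyth}
Assume \eqref{eq:noise} and \eqref{eq:tune}. With probability at least
$1-\delta_1-\delta_2$, we have $\|\varepsilon\|_n\le\sigma\sqrt{2(1+t)}$ and
\begin{equation}\label{eq:pyth}
 \sqrt{\|\varepsilon\|_n^2+\|Xh\|_n^2}-\|\varepsilon-Xh\|_n
 \le\frac{P(h)}{\bar\gamma}\qquad\text{for all }h\in\R^p.
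\end{equation}
\end{pro}

Adding \eqref{eq:pyth} to the inequality that defines $\hat\beta$ leads to the
main result.

\begin{thm}[Oracle inequality]\label{thm:oracle}
Assume the $(2,q)$-GRCC and \eqref{eq:noise}--\eqref{eq:sparse}. With
probability at least $1-\delta_1-\delta_2$, every solution of \eqref{eq:est}
satisfies
\begin{align}
 \frac1{\sqrt n}\|X(\hat\beta-\beta^*)\|_2
 &\le\Bigl(C\sigma\,\frac{\lambda s^{1-q}(s^*)^{q/2}}{n\kappa^q}
 \Bigr)^{\frac1{2-q}},\label{eq:pred}\\
 \sum_{j=1}^JT_j^{q/2}\|\hat\beta_j-\beta_j^*\|_2^q
 &\le\frac{2(1+\gamma)}\alpha
 \Bigl(C\sigma\,\frac{\lambda s^{2(1/q-1)}s^*}{n\kappa^2}
 \Bigr)^{\frac q{2-q}},\label{eq:estim}
\end{align}
where
$C=12\max\bigl\{\sqrt{2(1+t)},\ \sigma^{-1}(12c_0\kappa^{-q})^{1/(1-q)}\bigr\}$.
\end{thm}

\begin{rmk}
(i) These are the bounds (15) and (16) of \cite{XY}, with explicit constants.
Two further hypotheses made there are not needed: the bound on $\beta^*$ and
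$D\beta^*$ in terms of $\rho$ (their condition (7)), and the restriction
$16L\le n-T_{\max}$. The proof retains from \cite{XY} the basic inequality and
the use of H\"older's inequality with the GRCC. It dispenses with the a priori
bound on $\hat\beta$, the event that depends on that bound, the separate
derivation of the cone, and the two imported tail estimates.

(ii) The constants in \cite{XY} are unspecified. The proof there discards the
second term of a maximum by means of \eqref{eq:sparse}, just before its display
(B.12), so its constants also depend on $\sigma$, $\kappa$ and $c_0$. If
$12c_0\kappa^{-q}\le\sigma^{1-q}$, then ours is simply $C=12\sqrt{2(1+t)}$.

Some dependence on $\sigma$ is unavoidable. Since $q<1$, we may shrink
$\beta^*\ne0$ until $\|X\beta^*\|_n<P(\beta^*)$ and then let $\sigma\to0$. This
preserves all hypotheses, here and in \cite{XY}. With probability tending to
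one, the objective is smaller at $0$ than anywhere in a fixed neighborhood of
$\beta^*$. Hence the estimation error does not tend to zero.
\end{rmk}

\section{Algorithm and global convergence analysis}\label{sec:alg}

Nothing in this section is used for Theorem~\ref{thm:oracle}.

\subsection{Optimality conditions}

After rescaling the tuning parameters, the objective in \eqref{eq:est} is a
multiple of
\[
 F(\beta)=\|y-X\beta\|_2+\sum_{j=1}^JT_j^{q/2}
 \bigl(\lambda_1\|\beta_j\|_2^q+\lambda_2\|D_j\beta_j\|_2^q\bigr).
\]
Here $\lambda_1,\lambda_2>0$, as the hypotheses of \cite[Theorem~2]{XY}
require. A point $\bar\beta$ is stationary if zero belongs to the limiting
subdifferential $\partial F(\bar\beta)$. It suffices that zero be a regular
subgradient, which means
\begin{equation}\label{eq:stat}
 F(\bar\beta+h)\ge F(\bar\beta)+o(\|h\|_2)\qquad(h\to0).
\end{equation}

\subsection{The DS-IRLS-th algorithm}

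The algorithm of \cite{XY} extends the thresholded reweighted least squares
method of Feng, Yan and Wu \cite{FYW}. It takes thresholds $\tau_1,\tau_2>0$
and a point $\beta^0$ with $\|\beta_j^0\|_2\ge\tau_1$ and
$\|D_j\beta_j^0\|_2\ge\tau_2$ for every $j$. For $k=0,1,\dots$ it performs
three steps.
\begin{enumerate}
\item Put $r_k=\|y-X\beta^k\|_2$, $\GG^k=\{j:\|\beta_j^k\|_2\ge\tau_1\}$ and
$\Act^k=\{j\in\GG^k:\|D_j\beta_j^k\|_2\ge\tau_2\}$.
\item On the subspace $E^k=\{\beta:\beta_j=0\text{ for }j\notin\GG^k,\
D_j\beta_j=0\text{ for }j\notin\Act^k\}$, find the minimizer
$\tilde\beta^{k+1}$ of the strictly convex quadratic
\[
 Q_k(\beta)=\frac{\|y-X\beta\|_2^2}{r_k}
 +q\lambda_1\sum_{j\in\GG^k}
   \frac{T_j^{q/2}\|\beta_j\|_2^2}{\|\beta_j^k\|_2^{2-q}}
 +q\lambda_2\sum_{j\in\Act^k}
   \frac{T_j^{q/2}\|D_j\beta_j\|_2^2}{\|D_j\beta_j^k\|_2^{2-q}} .
\]
\item Obtain $\beta^{k+1}$ from $\tilde\beta^{k+1}$ by setting to zero each
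block of norm less than $\tau_1$.
\end{enumerate}

\subsection{Global convergence analysis}

\begin{thm}[Global convergence and finite length]\label{thm:conv}
Let $\tau_1,\tau_2>0$ be arbitrary, and suppose that $\inf_kr_k>0$. Then
$\sum_k\|\beta^{k+1}-\beta^k\|_2<\infty$, and $\beta^k$ converges to a
stationary point of $F$.
\end{thm}

\begin{rmk}
In \cite{XY} the thresholds are taken small, so that $F$ decreases even when
the active sets change. There are only finitely many such steps, and they do
not affect convergence. Skipping them removes the estimates for Lagrange
multipliers and truncation errors. The classical \L{}ojasiewicz inequality then
takes the place of its nonsmooth version.
\end{rmk}

\section{Conclusions and future works}\label{sec:concl}

A comparison with the Pythagorean value of the residual reduces the analysis of
NS$^3$R to the one-inequality argument familiar from the Lasso. The proof of
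Theorem~\ref{thm:oracle} uses nothing about the matrices $D_j$ except a bound
on their norms. It therefore applies, with other constants, to higher-order or
graph differences within groups. It would be interesting to adapt the
comparison to bounded penalties such as group SCAD and group MCP.

\appendix
\numberwithin{equation}{section}

\section{Supporting lemmas}\label{app:lem}

\begin{lem}\label{lem:plane}
For vectors $x\ne0$ and $z$ in a Euclidean space,
\[
 \sqrt{\|x\|^2+\|z\|^2}-\|x-z\|
 \le\sqrt2\,\min\Bigl\{\|x\|,\ \frac{|\langle x,z\rangle|}{\|x\|}\Bigr\}.
\]
\end{lem}

\begin{proof}
Put $w=\sqrt{\|x\|^2+\|z\|^2}$ and $r=\|x-z\|$. The points $(\|x\|,\|z\|)$ and
$(\|x\|,\|x\|)$ of the plane have norms $w$ and $\sqrt2\|x\|$, and their
distance is at most $r$. Hence
\[
 w-r\le\sqrt2\,\|x\|\le w+r .
\]
The left inequality is the first bound. The right one gives the second, because
$(w-r)(w+r)=2\langle x,z\rangle$.
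\end{proof}

The two tail bounds below are standard; see \cite[Lemma~1]{LM} and
\cite[Lemma~2.2]{DG}. One computation proves both.

\begin{lem}\label{lem:tail}
Let $\xi\sim\mathcal N(0,I_n)$, let $\Pi$ be an orthogonal projection of rank
$m\ge1$, and let $Z$ be either $\|\Pi\xi\|_2$ or $\|\Pi\xi\|_2/\|\xi\|_n$. Then
$\mathbb P(Z>\sqrt m+\sqrt{2x})\le\exp(-x)$ for all $x>0$.
\end{lem}

\begin{proof}
The length and the direction of $\xi$ are independent. Thus
$\|\Pi\xi\|_2^2/\|\xi\|_n^2$ is the conditional expectation of
$\|\Pi\xi\|_2^2\sim\chi_m^2$ given the direction. By Jensen's inequality, both
choices of $Z$ satisfy $\mathbb E\exp(\mu Z^2)\le(1-2\mu)^{-m/2}$ for
$0<\mu<1/2$. Take $b=1+\sqrt{2x/m}$ and $1-2\mu=b^{-2}$. Markov's inequality
and $b\le\exp(b-1)$ give
\[
 \mathbb P(Z>b\sqrt m)\le b^m\exp\Bigl(-\frac{m(b^2-1)}2\Bigr)
 \le\exp\Bigl(-\frac{m(b-1)^2}2\Bigr)=\exp(-x).\qedhere
\]
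\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{pro:pyth}]
Write $e=\|\varepsilon\|_n$, which is almost surely positive. Let $\Pi_j$ be an
orthogonal projection of rank $T_j$ whose range contains the columns of $X_j$.
Then $\|X_j^\top\varepsilon\|_2\le\sqrt{n\zeta}\,\|\Pi_j\varepsilon\|_2$. Apply
Lemma~\ref{lem:tail} to $\xi=\varepsilon/\sigma$, in its first form with
$\Pi=I_n$ and $x=\log(1/\delta_1)$, and in its second form with $\Pi=\Pi_j$ and
$x=L$. Outside an event of probability at most
$\delta_1+J\exp(-L)\le\delta_1+\delta_2$, we obtain
\begin{align}
 e&\le\sigma\bigl(1+\sqrt{2\log(1/\delta_1)/n}\,\bigr)
   \le\sigma\sqrt{2(1+t)},\label{eq:ev1}\\
 \frac{\|X_j^\top\varepsilon\|_2}{ne}
  &\le\sqrt{\zeta/n}\,\bigl(\sqrt{T_j}+\sqrt{2L}\,\bigr)
   \le v\sqrt{T_j/2}\qquad(1\le j\le J).\label{eq:ev2}
\end{align}
Since $v^2\ge4\zeta L/((n-T_{\max})T_{\min})$, hypothesis \eqref{eq:noise}
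gives $2\sigma\sqrt{1+t}\le vR$. So \eqref{eq:ev1} and \eqref{eq:ev2} imply,
for every $h$,
\[
 \sqrt2\,e\le vR,\qquad
 \sqrt2\,\frac{|\varepsilon^\top Xh|}{ne}
 \le v\sum_j\sqrt{T_j}\,\|h_j\|_2\le vN(h)^{1/q}.
\]
By Lemma~\ref{lem:plane} in the norm $\|\cdot\|_n$, and then by
\eqref{eq:tune}, the left side of \eqref{eq:pyth} is at most
\[
 v\min\{R,N(h)^{1/q}\}\le vR^{1-q}N(h)
 \le\frac{\lambda_1N(h)}{n\bar\gamma}\le\frac{P(h)}{\bar\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Work on the event of Proposition~\ref{pro:pyth}. Let
$\Delta=\hat\beta-\beta^*$ and $a=\lambda s^{1-q}(s^*)^{q/2}/(n\kappa^q)$, and
put
\[
 e=\|\varepsilon\|_n,\quad u=\|X\Delta\|_n,\quad w=\sqrt{e^2+u^2},\quad
 A=P_{\GG}(\Delta),\quad B=P_{\GG^c}(\Delta).
\]
Minimality of $\hat\beta$ and subadditivity of $P_{\GG}$ give the basic
inequality
\[
 \|\varepsilon-X\Delta\|_n-e\le P(\beta^*)-P(\hat\beta)\le A-B .
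\]
Adding \eqref{eq:pyth} at $h=\Delta$, we get
\begin{equation}\label{eq:one}
 0\le w-e\le A-B+\frac{A+B}{\bar\gamma}=\frac{2(\gamma A-B)}{\gamma+1}\le2A .
\end{equation}
In particular $B\le\gamma A$, so \eqref{eq:grcc} applies to $\Delta$. With
$\|D_j\Delta_j\|_2\le2\|\Delta_j\|_2$ and H\"older's inequality, it yields
\begin{equation}\label{eq:A}
 A\le\frac{2\lambda}n\,s^{1-q}
 \Bigl(\sum_{j\in\GG}\sqrt{T_j}\,\|\Delta_j\|_2\Bigr)^q\le2au^q .
\end{equation}
Multiplying \eqref{eq:one} by $w+e\le3\max\{e,u\}$ therefore gives
$u^2\le12au^q\max\{e,u\}$, that is,
\[
 u^{2-q}\le12a\max\{e,u\}.
\]
If $u>e$, this says $u^{1-q}\le12a$, and $a\le c_0\kappa^{-q}$ by
\eqref{eq:sparse}. If $u\le e$, the maximum is at most $\sigma\sqrt{2(1+t)}$.
In both cases $12\max\{e,u\}\le C\sigma$. Hence $u^{2-q}\le C\sigma a$, which
is \eqref{eq:pred}. Finally, $B\le\gamma A$ and \eqref{eq:A} give
\[
 N(\Delta)\le\frac n{\lambda_1}(A+B)
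 \le\frac{2(1+\gamma)}\alpha\cdot\frac{s^{1-q}(s^*)^{q/2}}{\kappa^q}\,
 (C\sigma a)^{\frac q{2-q}},
\]
and the right side equals that of \eqref{eq:estim}.
\end{proof}

The last proof uses the \emph{\L{}ojasiewicz gradient inequality} (\cite{Loj};
see also \cite{AMA}): if $\phi$ is real analytic near a point $\bar x$ of a
Euclidean space, then there are $\theta\in(0,1)$ and $c,\eta>0$ such that
$|\phi(x)-\phi(\bar x)|^\theta\le c\|\nabla\phi(x)\|$ whenever
$\|x-\bar x\|<\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
\emph{Reduction.} Since $\beta^{k+1}\in E^k$, the sets $\GG^k$ and $\Act^k$ can
only shrink. After discarding finitely many iterates, we may assume that they
are constant and that all iterates lie in the subspace $E=E^k$. Step~3 then
changes nothing, so $\beta^{k+1}$ minimizes $Q_k$ on $E$. Write $F=f+g$, where
$f$ consists of the loss and those penalty terms that have a counterpart in
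$Q_k$. The zero set of $g$ is $E$, and $f$ is real analytic wherever the norms
occurring in it are nonzero. At the iterates these norms are at least
$\min\{\tau_1,\tau_2,\inf_kr_k\}>0$.

\emph{Descent.} For $\nu\in\{q,1\}$, $x\ge0$ and $x_0>0$, concavity gives
$x^\nu-x_0^\nu\le\frac\nu2x_0^{\nu-2}(x^2-x_0^2)$. Summing over the terms of
$f$, we find
\[
 f(\beta)-f(\beta^k)\le\tfrac12\bigl(Q_k(\beta)-Q_k(\beta^k)\bigr).
\]
The two sides agree at $\beta^k$, and hence so do their gradients. Let
$d_k=\beta^{k+1}-\beta^k$, let $H_k$ be the Hessian of $Q_k/2$ on $E$, and let
$\nabla_E$ denote the gradient along $E$. Then
\[
 \nabla_Ef(\beta^k)=-H_kd_k,\qquad
 f(\beta^k)-f(\beta^{k+1})\ge\tfrac12\langle d_k,H_kd_k\rangle\ge0 .
\]
As $f=F$ is coercive on $E$, the iterates are bounded. All weights in $Q_k$
therefore lie between two positive constants, and so do the eigenvalues of
$H_k$. Thus, for some $c_1,c_2>0$,
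\begin{equation}\label{eq:desc}
 f(\beta^k)-f(\beta^{k+1})\ge c_1\|d_k\|_2^2,\qquad
 \|\nabla_Ef(\beta^k)\|_2\le c_2\|d_k\|_2 .
\end{equation}

\emph{Finite length.} We follow \cite{AMA}. Let $\bar\beta$ be a cluster point.
Then $f_k=f(\beta^k)-f(\bar\beta)$ decreases to $0$, and $f$ is analytic near
$\bar\beta$. Take $\theta,c,\eta$ from the \L{}ojasiewicz inequality for $f|_E$
at $\bar\beta$. If $\|\beta^k-\bar\beta\|_2<\eta$ and $d_k\ne0$, then $f_k>0$,
and concavity and \eqref{eq:desc} give
\[
 f_k^{1-\theta}-f_{k+1}^{1-\theta}
 \ge(1-\theta)\frac{f_k-f_{k+1}}{f_k^\theta}\ge c_3\|d_k\|_2,
 \qquad c_3=\frac{(1-\theta)c_1}{c\,c_2}.
\]
The outer inequality is trivial when $d_k=0$. Choose $K$ with
$\|\beta^K-\bar\beta\|_2+f_K^{1-\theta}/c_3<\eta$. By induction and
telescoping, all later iterates stay within distance $\eta$ of $\bar\beta$, and
$\sum_{k\ge K}\|d_k\|_2\le f_K^{1-\theta}/c_3$. Hence $\beta^k\to\bar\beta$,
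and $\nabla_Ef(\bar\beta)=0$ by \eqref{eq:desc}.

\emph{Stationarity.} Let $h^\perp$ be the component of $h\in\R^p$ orthogonal to
$E$. The function $g$ is continuous, homogeneous of degree $q$, positive off
$E$, and invariant under translation by $E$. So
$g(\bar\beta+h)\ge c_4\|h^\perp\|_2^q$ for some $c_4>0$, and
\[
 F(\bar\beta+h)-F(\bar\beta)
 \ge\langle\nabla f(\bar\beta),h^\perp\rangle+c_4\|h^\perp\|_2^q+o(\|h\|_2).
\]
Since $q<1$, the first two terms on the right have a nonnegative sum for small
$h$. This proves \eqref{eq:stat}.
\end{proof}

\end{document}
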